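# The price of making more critics never hurt in outlier-robust value estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Value estimation; Estimation error; Order statistics; Risk monotonicity

## Abstract

The Reinforced Operation (RO) of Zhang et al. combines $n$ critics through a near-median. It ignores outliers, and under centered uniform errors its Mean Square Error (MSE) decreases to zero as critics are added. We determine how far these two properties can be kept together when the error distribution is unknown. We consider independent, identically distributed, unbiased critics with finite variance $\sigma^2$ at one state-action pair. A sequence of operations is called monotone if adding a critic increases the MSE for no such distribution.

We prove three results. First, suppose that one member of a monotone sequence always lies between the second smallest and the second largest critic, as RO does for $n\ge4$. Then all later members have the same bias, and the MSE cannot tend to zero for every distribution. Second, the average of all critics except the largest is monotone, with worst-case MSE at most $4\sigma^2/(n-1)$. Third, fix $b\ge2$ and require the output to lie between the smallest and the $(b+1)$-th largest critic. Among sequences that are monotone from some ensemble size onward, the optimal worst-case MSE is then $(1+o(1))\,\sigma^2(\log_2\ln n)/n$. The lower bounds cover arbitrary measurable operations, and an explicit weighted average of order statistics attains the sharp constant.

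## 1. Introduction

Errors in a learned state-action value enter every target built from it, and maximization favors the positive ones [1]. Many reinforcement learning (RL) methods therefore train several critics and combine their outputs. A user of such an ensemble would like a few extreme critics to be harmless, and would also like an additional critic never to make the estimate worse.

Existing operations pursue the first goal by discarding ranks. TD3 [2], Maxmin Q-learning [3] and REDQ [4] take minima. TQC [5] and AQE [6] average what remains after the largest values are removed. The quasi-median operation [7] and the Reinforced Operation (RO) of Zhang et al. [8] use the ranks next to the median.

Zhang et al. also address the second goal. They compute the MSE of RO under uniform errors and, neglecting the common bias of the critics, conclude that it decreases to zero with the ensemble size [8, Corollary 1]. For other distributions they bound only the bias [8, Theorem 5]. This leaves open whether RO, or any replacement with similar robustness, has a decreasing MSE for every distribution.

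Outside RL, the plain average is known to improve with the ensemble size under every convex loss [9,10]. The same argument covers U-statistics with a fixed kernel [11], whose bias never changes. Viering et al. [12] asked when learning curves are monotone, and empirical risk minimization can fail to be [13]. In classification, consistent monotone rules exist [14], and every learner can be made monotone at a vanishing additive cost [15]. There are weaker guarantees for general bounded losses [16] and exact results for some likelihood estimators [17]. Trimmed means, meanwhile, have optimal deviation bounds under heavy tails and contamination [18,19], but such bounds do not compare consecutive sample sizes. To our knowledge, it was not known whether robustness, monotonicity and consistency can hold together, or at what cost.

We answer this question for independent, identically distributed (i.i.d.), unbiased critics with finite variance $\sigma^2$. Our contributions are the following.

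- We show that rejecting one outlier on each side is incompatible with monotonicity and consistency, even if the MSE is allowed to grow by a constant factor. An operation that is never worse than RO with $n\ge4$ critics has worst-case MSE at least $\sigma^2/28$, however many critics it uses.
- We prove that discarding only the largest critic and averaging the rest is monotone for all $n\ge2$ and has the optimal order $\sigma^2/n$.
- We prove that a monotone sequence that rejects two high outliers has worst-case MSE at least $(1-o(1))\,\sigma^2(\log_2\ln n)/n$. In no monotone sequence can the number of rejected outliers tend to infinity.
- We construct Graded Truncation (GT), which rejects any fixed number $b$ of high outliers, is monotone for $n\ge2\max\{b,40\}^2$, and matches this lower bound including its constant.

## 2. Preliminaries

### 2.1. Ensemble operations

Fix a state-action pair. The critics' outputs $Q_1,Q_2,\dots$ are i.i.d. with a distribution $P$ of finite variance $\sigma^2(P)$. They are unbiased, so the true value is the mean $\xi=\xi(P)$. We write $Q_{(1)}\le\dots\le Q_{(n)}$ for the ordered outputs of $n$ critics.

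An *operation* on $n$ critics is any Borel function $T:\mathbb R^n\to\mathbb R$. Two examples are

$$
\mathrm{RO}_n=\frac{Q_{(\lfloor n/2\rfloor)}+Q_{(\lceil n/2\rceil)}}2,
\qquad
A_{n,k}=\frac1{n-k}\sum_{i=1}^{n-k}Q_{(i)}\quad(0\le k<n).
$$

The truncated average $A_{n,k}$ is the operation of AQE [6]. For $m\ge n$, the *subset average* $U_mT$ is the mean of $T(Q_{i_1},\dots,Q_{i_n})$ over all tuples of distinct indices in $\{1,\dots,m\}$.

### 2.2. Robustness to outliers

For $1\le b<n$, an operation $T$ is *$b$-guarded* if

$$Q_{(1)}\le T\le Q_{(n-b)}$$

for every input. This is what we mean by rejecting $b$ high outliers. It is *two-sided* if $Q_{(2)}\le T\le Q_{(n-1)}$ for every input. Thus $\mathrm{RO}_n$ is two-sided for $n\ge4$.

These conditions agree with the usual notion of breakdown for operations that are nondecreasing in each argument and commute with increasing affine maps. Such an operation stays bounded when $b$ inputs tend to $+\infty$ only if it vanishes on all $0$–$1$ vectors with $b$ ones. Raising the $b$ largest inputs to $Q_{(n)}$ and the others to $Q_{(n-b)}$ then gives $T\le Q_{(n-b)}$.

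### 2.3. Estimation MSE and monotonicity

The MSE and its normalized worst case are

$$
\mathrm{MSE}_P(T)=E_P(T-\xi(P))^2,\qquad
W(T)=\sup_{0<\sigma^2(P)<\infty}\frac{\mathrm{MSE}_P(T)}{\sigma^2(P)}.
$$

Every operation on $n$ critics has $W(T)\ge1/n$, since the sample mean is minimax in the normal location model.

An operation $T'$ *dominates* $T$ if $\mathrm{MSE}_P(T')\le\mathrm{MSE}_P(T)$ for every $P$ of finite variance. The two may use different numbers of critics. A sequence $(T_n)_{n\ge n_0}$, with $T_n$ acting on $n$ critics, is *monotone* if each $T_{n+1}$ dominates $T_n$. The starting size $n_0$ is arbitrary. The sequence is *consistent* if $\mathrm{MSE}_P(T_n)\to0$ for every such $P$.

## 3. The proposed method and its limits

We first define Graded Truncation and prove that it is monotone. We then bound its MSE and prove a matching lower bound. Finally, we show that no such construction exists for two-sided operations.

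### 3.1. Graded Truncation

For one high outlier we simply use $A_{n,1}$. For more outliers we average over the truncation depth. A $b$-guarded operation is also $b'$-guarded for $b'\le b$, so it suffices to treat $b\ge40$.

For $b\ge40$ and $n\ge2b^2$, put $F_n(k)=0$ for $k<b$, and

$$
F_n(k)=\min\{1,\,2n^{-\alpha_k}\},\qquad \alpha_k=b\,2^{\,b-1-k}\qquad(k\ge b).
$$

The least $k$ with $F_n(k)=1$ is

$$
L_n=b-1+\lceil\log_2(b\log_2n)\rceil\le\sqrt{n/2}+\log_2n\le\sqrt n, \tag{1}
$$

where the last step uses $n\ge3200$. With $\pi_n(k)=F_n(k)-F_n(k-1)$, define

$$
\mathrm{GT}_n=\sum_{k=b}^{L_n}\pi_n(k)A_{n,k}.
$$

This operation is $b$-guarded. Below depth $L_n$, each step down roughly squares the cumulative weight $F_n(k)$. The same squaring drives the lower bound in Section 3.3.

To analyze such operations we use the classical integral representation of linear combinations of order statistics [20]. A *profile* is a nondecreasing function $g$ on $\{0,\dots,n\}$ with $g(0)=0$ and $g(n)=1$. Writing $\nabla g(j)=g(j)-g(j-1)$, it defines

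$$T_g=\sum_{j=1}^n\nabla g(j)\,Q_{(n+1-j)}.$$

The profile of $A_{n,k}$ is $a_{n,k}(j)=(j-k)_+/(n-k)$. Hence mixtures of truncated averages have convex profiles.

Let $N(t)=\#\{i:Q_i>t\}$ and $p(t)=P(Q_1>t)$. Since $y-\xi=\int(\mathbf 1\{y>t\}-p(t))\,dt$, we have

$$T_g-\xi=\int\big(g(N(t))-p(t)\big)\,dt.$$

The integral of the absolute value is at most $\max_i|Q_i|+E|Q_1|$, which is square integrable. Fubini's theorem gives

$$
\mathrm{MSE}_P(T_g)=\iint K_g(p(t),p(t'))\,dt\,dt',\qquad
K_g(p,q)=E\big[(g(N_p)-p)(g(N_q)-q)\big]. \tag{2}
$$

Here $N_u$ counts the points in $[0,u]$ among $n$ independent uniform points of $[0,1]$.

### 3.2. Monotonicity of truncation

In this section $m=n+1$. For a profile $g$ on $\{0,\dots,n\}$, the subset average $U_mT_g$ has profile

$$
s(j)=\frac jm\,g(j-1)+\Big(1-\frac jm\Big)g(j),\qquad 0\le j\le m,
$$

where terms with a zero coefficient are omitted. Passing from $g$ to $s$ reduces the variance and preserves the bias [11]. Lemma 1 says how far $s$ may then be raised without losing this gain.

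**Lemma 1.** *Let $1\le\beta\le n$. Let $g$ and $f$ be convex profiles on $\{0,\dots,n\}$ and $\{0,\dots,m\}$ that vanish for $j<\beta$. Suppose that $\delta=f-s\ge0$ and*

$$
2\delta(\beta)f(\beta)\le\frac{\beta(m-\beta)}{m^2}\,g(\beta)^2, \tag{3}
$$

$$
m f(j)\,\delta(j)\le j\,\delta(j-1)\qquad(\beta<j<m). \tag{4}
$$

*Then $T_f$ dominates $T_g$.*

**Proof.** By (2) it suffices to show $K_f\le K_g$ pointwise. Both kernels are symmetric and vanish when an argument is $0$ or $1$, so let $0<p\le q<1$. Among $m$ uniform points, let $X$ and $Y$ count those in $[0,p]$ and $[0,q]$. With $\rho=(1-q)/(1-p)$,

$$E[m-Y\mid X]=\rho\,(m-X),\qquad E[X\mid Y]=\frac pq\,Y.$$

*The gain from averaging.* Delete one of the $m$ points at random, and let $X',Y'$ be the remaining counts. Given $(X,Y)$, the variables $g(X')$ and $g(Y')$ have means $s(X)$ and $s(Y)$. Their conditional covariance is

$$\frac Xm\Big(1-\frac Ym\Big)\nabla g(X)\,\nabla g(Y)\ge0,$$

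read as zero if $X=0$ or $Y=m$. Convexity gives $\nabla g(j)\ge\nabla g(\beta)=g(\beta)$ for $\beta\le j\le n$. Keeping only the event $X=\beta$, we obtain

$$
K_g-K_s\ge\rho\,\Pr(X=\beta)\,\frac{\beta(m-\beta)}{m^2}\,g(\beta)^2. \tag{5}
$$

*The cost of raising the profile.* Expanding $s=f-\delta$ and dropping the term $-E[\delta(X)\delta(Y)]\le0$ gives

$$
K_f-K_s\le E\big[\delta(X)(f(Y)-q)\big]+E\big[\delta(Y)(f(X)-p)\big].
$$

The convex function $f$ lies below its chords over $[X,m]$ and $[0,Y]$. Therefore

$$
E[f(Y)-q\mid X]\le\rho\,(f(X)-p),\qquad
E[f(X)-p\mid Y]\le\frac pq\,(f(Y)-q).
$$

On the event $Y=\beta$, we replace the second bound by the exact value $f(\beta)\Pr(X=\beta\mid Y=\beta)-p$.

Let $f^\circ$ agree with $f$ except that $f^\circ(\beta)=0$. Put $H(u)=E[\delta(N)(f^\circ(N)-u)]$ for $N\sim\mathrm{Bin}(m,u)$. The preceding bounds give

$$
K_f-K_s\le\rho H(p)+\frac pqH(q)+\delta(\beta)f(\beta)\big[\rho\Pr(X=\beta)+\Pr(X=Y=\beta)\big].
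$$

We have $\Pr(X=Y=\beta)=\rho^{m-\beta}\Pr(X=\beta)\le\rho\Pr(X=\beta)$. By (3) and (5), the last term of the display is at most $K_g-K_s$. It remains to show $H\le0$.

*The sign of $H$.* Write $f^\circ-u=f^\circ\cdot(1-u)-(1-f^\circ)\,u$. Then $H(u)=\sum_{j=0}^{m+1}c_j\,u^j(1-u)^{m+1-j}$, where

$$
c_j=\binom mj\delta(j)f^\circ(j)-\binom m{j-1}\delta(j-1)\big(1-f^\circ(j-1)\big)
$$

and terms out of range are zero. The first term vanishes for $j\le\beta$. It also vanishes for $j\ge m$, because $\delta(m)=0$. For $\beta<j<m$, convexity gives $1-f^\circ(j-1)\ge(m-j+1)/m$. Hence (4) yields

$$
c_j\le\binom mj\Big[\delta(j)f(j)-\frac jm\,\delta(j-1)\Big]\le0.\qquad\square
$$

Next, we restate these conditions for mixtures of truncated averages.

**Lemma 2.** *Let $1\le b<n$. Let $\pi_n$ and $\pi_m$ be any probability vectors on $\{b,\dots,n-1\}$ and $\{b,\dots,m-1\}$, with distribution functions $F_n$ and $F_m$. Put $g=\sum_k\pi_n(k)a_{n,k}$ and $f=\sum_k\pi_m(k)a_{m,k}$. For $b\le k<n$, define*

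$$
d_k=F_m(k)-F_n(k)+\frac km\,\pi_n(k),\qquad
D_k=\sum_{i=b}^k\frac{d_i}{(m-i)(m-i-1)}.
$$

*Then $T_f$ dominates $T_g$ if the following conditions hold:*

1. *$d_k\ge0$ for all $k$.*
2. *$2m^2(n-b)\,d_bF_m(b)\le(b+1)(m-b)^2F_n(b)^2$.*
3. *$m f(k+1)D_k\le(k+1)D_{k-1}$ for every $k>b$ with $d_k>0$.*

**Proof.** We use two identities:

$$
\frac jm\,a_{n,k}(j-1)+\Big(1-\frac jm\Big)a_{n,k}(j)=\Big(1-\frac km\Big)a_{m,k}(j)+\frac km\,a_{m,k+1}(j),
$$

$$
a_{m,k}(j)-a_{m,k+1}(j)=\frac{(m-j)\,\mathbf 1\{j>k\}}{(m-k)(m-k-1)}.
$$

The second is immediate. Both sides of the first vanish for $j\le k$ and equal $(n(j-k)-k)/(m(n-k))$ otherwise.

By the first identity, $s$ is a mixture of the $a_{m,k}$ with distribution function $F_n(k)-(k/m)\pi_n(k)$. Summation by parts and the second identity give

$$\delta(j)=(m-j)D_{j-1}\qquad(b<j<m),$$

and $\delta$ vanishes elsewhere.

We apply Lemma 1 with $\beta=b+1$. Condition 1 gives $\delta\ge0$. Since

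$$\delta(\beta)=\frac{d_b}{m-b},\qquad f(\beta)=\frac{F_m(b)}{m-b},\qquad g(\beta)=\frac{F_n(b)}{n-b},$$

condition 2 is (3). The inequality in condition 3 implies (4) at $j=k+1$. When $d_k=0$ it holds automatically, because $D_k=D_{k-1}$ and $f(j)\le j/m$. $\square$

**Theorem 1.** *The sequence $(A_{n,1})_{n\ge2}$ is monotone. For every $b\ge40$, the sequence $(\mathrm{GT}_n)_{n\ge2b^2}$ is monotone.*

**Proof.** For $A_{n,1}$, apply Lemma 2 with $b=1$. Then $d_1=1/m$ and all other $d_k$ vanish. Condition 2 reads $(n+1)(n-1)\le n^2$, which is true.

For $\mathrm{GT}_n$, write $F=F_m$ and $L=L_m$. By (1), $L\le m/50$. Since $\alpha_k/n\le1/160$, for $k\ge b$ we have

$$
F(k)\le F_n(k)\le e^{\alpha_k/n}F(k)\le\Big(1+\frac{1.02\,\alpha_k}m\Big)F(k)\le1.01F(k). \tag{6}
$$

Since $\alpha_{k-1}=2\alpha_k$, we also have

$$
F(k)^2\le2F(k-1)\quad(k>b),\qquad F(k-1)=\frac{F(k)^2}2\le\frac{F(k)}2\quad(b<k<L). \tag{7}
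$$

*Condition 1.* For $b<k<L$ we have $\alpha_k\le k/4$, so (6) and (7) give

$$
md_k\ge k\big(F(k)-1.01F(k-1)\big)-1.02\,\alpha_kF(k)\ge0.24\,kF(k).
$$

For $k=b$, using $F(b-1)=0$ and $\alpha_b=b/2$, we get $md_b\ge0.49\,bF(b)$. For $k\ge L$ we have $d_k=(k/m)\pi_n(k)\ge0$, and this is zero for $k>L$. Thus condition 1 holds. Together with $md_k\le kF_n(k)$, we have also shown

$$
md_k\ge\frac{kF(k)}5\quad(b\le k<L),\qquad md_k\le1.01\,kF(k)\quad(b\le k\le L). \tag{8}
$$

*Condition 2.* Put $\tau=(n/m)^{b/2}$. Then $F(b)=\tau F_n(b)$ and $md_b=(b-m(1-\tau))F_n(b)$. Bernoulli's inequality gives $1/\tau\ge1+b/(2m)$, and hence $m(1-\tau)\ge\frac b2\big(1-\frac b{2m}\big)$. It follows that

$$
2m^2(n-b)\,d_bF(b)\le b\Big(m+\frac b2\Big)(m-b)F_n(b)^2.
$$

Finally, $b(m+b/2)\le(b+1)(m-b)$, because $m\ge\frac32b^2+b$.

*Condition 3.* Let $b<k\le L$. We bound $D_{k-1}$ below by its last term and use (7) and (8):

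$$
\frac{D_k}{D_{k-1}}
\le1+5.05\cdot\frac k{k-1}\cdot\frac{m-k+1}{m-k-1}\cdot\frac{F(k)}{F(k-1)}
\le1+\frac{11}{F(k)}\le\frac{12}{F(k)}.
$$

By (7), $\sum_{i\le k}F(i)\le F(k)+2F(k-1)\le3F(k)$. Therefore

$$
mf(k+1)=\sum_{i\le k}\pi_m(i)(k+1-i)\frac m{m-i}
\le\frac{50}{49}\sum_{i\le k}F(i)\le\frac{150}{49}F(k).
$$

The product of the two bounds is less than $37$, while $k+1\ge42$. $\square$

### 3.3. The optimal estimation MSE

We begin with the upper bound. It uses the Cauchy–Schwarz argument of Arnold and Groeneveld [21].

**Theorem 2.** *For $0\le k<n$, we have $W(A_{n,k})\le(1+\sqrt k)^2/(n-k)$. In particular, $W(A_{n,1})\le4/(n-1)$. For fixed $b\ge40$,*

$$
W(\mathrm{GT}_n)\le\frac{(1+\sqrt{L_n})^2}{n-L_n}=(1+o(1))\frac{\log_2\ln n}n.
$$

**Proof.** Let $\bar Q$ be the sample mean and $v_i=\mathbf 1\{i\le n-k\}/(n-k)-1/n$. Then

$$A_{n,k}-\bar Q=\sum_iv_i(Q_{(i)}-\bar Q),\qquad\sum_iv_i^2=\frac k{n(n-k)}.$$

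Since $E\sum_i(Q_i-\bar Q)^2\le n\sigma^2$, we get $E(A_{n,k}-\bar Q)^2\le\sigma^2k/(n-k)$. Also $E(\bar Q-\xi)^2=\sigma^2/n$. Minkowski's inequality gives the first claim. That bound increases with $k$, so a second application gives the claim for the mixture $\mathrm{GT}_n$. $\square$

The next theorem shows that the factor $\log_2\ln n$ cannot be reduced. A 2-guarded operation is very accurate on Bernoulli distributions with a tiny mean, and any dominating operation inherits this accuracy. As in the theory of superefficiency [22], it must pay elsewhere. To find the exact cost, we use the constraint at about $\log_2\ln n$ different scales.

**Theorem 3.** *Let $T$ be a fixed 2-guarded operation on $n_0$ critics. Every operation $T'$ on $n$ critics that dominates $T$ satisfies*

$$W(T')\ge(1-o(1))\frac{\log_2\ln n}n\qquad(n\to\infty),$$

*where the $o(1)$ term depends only on $n$ and $n_0$.*

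**Proof.** Let $P$ be Bernoulli with mean $p$. Then $T\in[0,1]$, and $T=0$ unless at least three of its critics equal $1$. With $C=\binom{n_0}3$,

$$\mathrm{MSE}_P(T')\le\mathrm{MSE}_P(T)\le p^2+Cp^3.$$

Let $N$ be the number of ones among the $n$ critics of $T'$, and set

$$c=np,\qquad w_j=\Pr(N=j),\qquad h_j=n\sqrt{E[T'^2\mid N=j]}.$$

The numbers $h_j$ do not depend on $p$. Since $E[T'\mid N=j]\le h_j/n$,

$$
n^2\,\mathrm{MSE}_P(T')\ge\sum_jw_j(h_j-c)^2. \tag{9}
$$

Consequently, for every $c\in(0,n)$,

$$
\sum_jw_jh_j(h_j-2c)\le\frac{Cc^3}n. \tag{10}
$$

Let $J$ be the largest integer with $(32J)^{2^J}\le n$. Then $J=(1+o(1))\log_2\ln n$ and $J\le n/2$. Take $n$ so large that $J\ge\max\{C,8\}$. We claim that

$$
h_j\le32J\,n^{-2^{-j}}\le1\qquad(0\le j\le J). \tag{11}
$$

The second inequality follows from the choice of $J$. Suppose that the first fails, and let $j$ be the least index where it does. Put $x=n^{-2^{-j}}$ and choose $c=8Jx$. Then $c\le1/4$ and $h_j>4c$. The ratio

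$$\frac{w_{i+1}}{w_i}=\frac{(n-i)p}{(i+1)(1-p)}$$

is at most $1/3$ for every $i$, and at least $c/(2J)=4x$ for $i<J$. We split the left side of (10) into three parts.

- The term with index $j$ is at least $8c^2w_j$.
- Since $h(h-2c)\ge-c^2$, the terms with $i>j$ sum to at least $-c^2w_j/2$.
- For $i<j$, minimality of $j$ gives $h_i\le32Jx^{2^{j-i}}\le4c\,x^{j-i}$, because $2^{j-i}\ge j-i+1$. Also $w_i\le(4x)^{-(j-i)}w_j$. These terms therefore sum to at least
$$-2c\sum_{i<j}w_ih_i\ge-8c^2w_j\sum_{r\ge1}4^{-r}=-\tfrac83c^2w_j.$$

Hence the left side of (10) exceeds $4c^2w_j$.

For the right side, note that $1/n=x^{2^j}\le x^{j+1}$. Moreover $w_j\ge(4x)^jw_0\ge\frac34x^j$, since $w_0\ge1-c$. Using $c\le1/4$ and $Cx\le1/32$,

$$\frac{Cc^3}n\le\frac43\,Ccx\cdot c^2w_j\le c^2w_j.$$

This contradicts (10) and proves (11).

Now choose $c=J-J^{2/3}\ge1$. Chebyshev's inequality gives $\Pr(N>J)\le J^{-1/3}$. By (9), (11) and $\sigma^2(P)\le c/n$,

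$$
W(T')\ge\big(1-J^{-1/3}\big)\frac{(c-1)^2}{cn}=(1-o(1))\frac Jn.\qquad\square
$$

**Corollary 1.** *Fix $b\ge2$. Every monotone sequence $(T_n)_{n\ge n_0}$ of $b$-guarded operations satisfies*

$$\liminf_{n\to\infty}\frac{n\,W(T_n)}{\log_2\ln n}\ge1.$$

*Some such sequence, with $n_0=2\max\{b,40\}^2$, has limit $1$. For $b=1$, the optimal order of $W(T_n)$ is $1/n$.*

**Proof.** For $b\ge2$, every $T_n$ dominates the 2-guarded operation $T_{n_0}$, so Theorem 3 applies. Theorems 1 and 2, used with $\max\{b,40\}$, give the matching sequence. For $b=1$, use $A_{n,1}$ and the general bound $W\ge1/n$. $\square$

### 3.4. Rigidity of two-sided operations

We now turn to operations that, like RO, also reject a low outlier. Bahadur and Savage [23] showed that rare mass can move a mean without being seen in the sample. Here the rare mass must also contribute nothing to the MSE in the limit. We achieve this by spreading it over many scales.

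**Lemma 3.** *Let $T$ be a 1-guarded operation on $n$ critics and $T'$ any operation on $m$ critics. Suppose that $\mathrm{MSE}_P(T')\le C\,\mathrm{MSE}_P(T)$ for every finitely supported $P$. Then, for every such $P$ and every $\theta\ge\xi(P)$,*

$$
E_P(T'-\theta)^2\le C\,E_P(T-\theta)^2. \tag{12}
$$

*If $T$ is two-sided, then (12) holds for every real $\theta$.*

**Proof.** We may assume $t=\theta-\xi(P)>0$. For $\ell\ge1$, let $P_\ell$ place mass $2^{-i}$ at the point $t2^i/\ell$ for each $i=\ell+1,\dots,2\ell$. These new atoms have total mass $\varepsilon_\ell<2^{-\ell}$. The remaining mass is distributed according to $P$. Then

$$\xi_\ell:=\xi(P_\ell)=(1-\varepsilon_\ell)\,\xi(P)+t\to\theta.$$

Under $P_\ell$, let $Z_i=Q_i$ if critic $i$ is drawn from the new atoms, and $Z_i=0$ otherwise. Let $M$ be the largest absolute value in the support of $P$. Since $T$ is 1-guarded, $|T|\le M+Z_{(n-1)}$. Moreover,

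$$
EZ_{(n-1)}^2\le\binom n2E\min(Z_1,Z_2)^2
\le\binom n2\sum_{i=\ell+1}^{2\ell}\Big(\frac{t2^i}\ell\Big)^2\big(2^{1-i}\big)^2
\le\frac{2n^2t^2}\ell. \tag{13}
$$

The event that some critic comes from the new atoms has probability at most $n\varepsilon_\ell$. Its contribution to $\mathrm{MSE}_{P_\ell}(T)$ is therefore at most

$$2n\varepsilon_\ell(M+|\xi_\ell|)^2+\frac{4n^2t^2}{\ell}\to0.$$

It follows that $\mathrm{MSE}_{P_\ell}(T)\to E_P(T-\theta)^2$. On the other hand,

$$\mathrm{MSE}_{P_\ell}(T')\ge(1-\varepsilon_\ell)^mE_P(T'-\xi_\ell)^2\to E_P(T'-\theta)^2.$$

This proves (12). If $T$ is two-sided, then $x\mapsto-T(-x)$ is also 1-guarded, and reflection covers $\theta<\xi(P)$. $\square$

**Theorem 4.** *Let $T$ act on $n$ critics, and let $T'$ act on $m\ge n$ critics and dominate $T$.*

1. *If $T$ is 1-guarded, then $E_PT'\ge E_PT$ for every finitely supported $P$, and $T'$ is not $n$-guarded.*
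2. *If $T$ is two-sided, then $E_PT'=E_PT$ for every $P$ of finite variance. The only permutation-invariant operation on $m$ critics that dominates $T$ is $U_mT$.*

**Proof.** With $C=1$, inequality (12) becomes

$$E_PT'^2-E_PT^2\le2\theta\,(E_PT'-E_PT).$$

Letting $\theta\to+\infty$ gives $E_PT'\ge E_PT$. If $P$ is Bernoulli with mean $p$, then $E_PT\ge p^n$. An $n$-guarded $T'$ would have $E_PT'\le\binom m{n+1}p^{n+1}$, which is smaller for small $p$. This proves part 1.

If $T$ is two-sided, we may also let $\theta\to-\infty$. Hence the permutation-invariant function $G=U_mT'-U_mT$ has mean zero under every finitely supported $P$.

We conclude by the completeness argument of Halmos [24]. Give weights $u_1,\dots,u_m$ to arbitrary points $x_1,\dots,x_m$. Then $E_PG$ is a homogeneous polynomial in the weights that vanishes on the simplex, so it vanishes identically. Its coefficient of $u_1\cdots u_m$ is $m!\,G(x_1,\dots,x_m)$. Thus $U_mT'=U_mT$.

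For any $P$ of finite variance, both operations are square integrable, and taking expectations gives $E_PT'=E_PT$. If $T'$ is permutation-invariant, then $T'=U_mT'=U_mT$. Conversely, $U_mT$ dominates $T$ by Jensen's inequality. $\square$

Allowing the MSE to grow by a constant factor does not remove the obstruction.

**Theorem 5.** *Let $T$ be a two-sided operation on $n$ critics, and let $(T_m)$ be any consistent sequence. If $\mathrm{MSE}_P(T_m)\le C_m\,\mathrm{MSE}_P(T)$ for every finitely supported $P$, then $C_m\to\infty$.*

**Proof.** Fix $\ell$. Let $P$ be the distribution $P_\ell$ from the proof of Lemma 3, built from the point mass at $0$ with $t=1$. Then $\xi(P)=1$, and $E_PT^2\le2n^2/\ell$ by (13). Lemma 3 with $\theta=0$ gives

$$E_PT_m^2\le\frac{2n^2C_m}{\ell}.$$

Consistency gives $E_PT_m^2\to1$. Hence $\liminf_mC_m\ge\ell/(2n^2)$ for every $\ell$. $\square$

**Corollary 2.** *A monotone sequence that contains a two-sided operation is not consistent. In any monotone sequence, the values of $b$ for which some member is $b$-guarded are bounded.*

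**Proof.** The first claim is Theorem 5 with $C_m=1$. For the second, apply part 1 of Theorem 4 to the first 1-guarded member, if there is one. $\square$

## 4. Examples

We illustrate the results on existing operations by exact calculation.

### 4.1. Two-sided operations

For Bernoulli critics with mean $1/2$, the MSE of $\mathrm{RO}_5$ is $11/64$ and that of $\mathrm{RO}_6$ is $16/64$. So RO itself is not monotone.

Theorem 4 shows that changing the operation at larger ensemble sizes cannot restore both monotonicity and consistency. Let $n\ge4$, let $P$ be Bernoulli with mean $p=1/8$, and let $N$ count the ones. Then $\mathrm{RO}_n=0$ unless $N\ge(n+1)/2$, so

$$E_P\mathrm{RO}_n\le\frac{E[N(N-1)]}{(n^2-1)/4}\le4p^2=\frac1{16}.$$

Every operation $T'$ on $m\ge n$ critics that dominates $\mathrm{RO}_n$ has the same mean. Therefore, whatever the value of $m$,

$$\mathrm{MSE}_P(T')\ge\frac1{256}=\frac{\sigma^2(P)}{28}.$$

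Means trimmed on both sides are also two-sided, as are medians of at least three disjoint block means. By Corollary 2, no choice of their tuning parameters gives a sequence that is both monotone and consistent.

### 4.2. One-sided operations

The minimum of two critics used by TD3 is $A_{2,1}$. Averaging the REDQ minimum over all pairs gives $U_nA_{2,1}$, which keeps the bias of TD3 for every $n$. The sequence $A_{n,1}$ starts from the same operation and is monotone, while its MSE is at most $4\sigma^2/(n-1)$.

Discarding a second critic changes the outcome. For Bernoulli critics with $p\to0$,

$$\mathrm{MSE}_P(A_{n,2})=p^2+\frac{n(n-1)}{6(n-2)}\,p^3+O(p^4).$$

The cubic coefficient increases strictly for $n\ge4$, so every further critic hurts for some distribution. More generally, by Theorem 3, a 2-guarded sequence with $W(T_n)=O(1/n)$ violates monotonicity at infinitely many ensemble sizes.

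## 5. Conclusion

For i.i.d. unbiased critics with finite variance, we have determined how much outlier rejection is compatible with an MSE that decreases to zero for every distribution. Rejection on both sides is impossible. Rejecting one high outlier costs at most a constant factor in worst-case MSE. Rejecting any fixed larger number costs the factor $(1+o(1))\log_2\ln n$.

The results concern one state-action value and make no claim about training dynamics or correlated critics. The lower bounds use skewed distributions, so they do not contradict the uniform-error analysis in [8]. We have not optimized the constants $40$ and $2b^2$, and the smallest ensemble size at which an optimal monotone sequence can start remains open.
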